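# Joint Versus Separate Estimation for Many Continuous Treatments: The Minimax Exponent in the Partially Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is often argued that analyzing continuous treatments one at a time wastes information. This study measures the loss in the model $Y=\beta'T+r(X)+\varepsilon$. There are $p\le n$ treatments, a fixed number $q$ of covariates with density bounded above and below, and an $\alpha$-Hölder function $r$. Treatment assignment is not modelled. The vector $T$ needs only a bounded second-moment matrix, a nondegenerate covariance given $X$, and to lie within distance $\sqrt K$ of a sub-Gaussian vector. For all $\alpha>0$ and $1\le K\le p$, we prove that the minimax Euclidean error for $\beta$ is, up to a factor $n^{o(1)}$,
$$\sqrt{p/n}+\big(K^{\bar\alpha}n^{-\alpha-\bar\alpha}\big)^{1/(q+2\bar\alpha)}+(p/n^2)^{\alpha/q},\qquad \bar\alpha=\min(\alpha,1).$$
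The optimal estimator learns which combinations of treatments are confounded and matches closely only along those. For sub-Gaussian treatments ($K=1$), no separate analysis improves on the rate for $K=p$ in the worst case, even if it is told the effects of the other treatments. Joint estimation is then polynomially faster whenever $p=n^u$ with $0<u<1-2\alpha/q$.

## 1 INTRODUCTION

Many observational studies involve several continuous treatments, such as the nutrients in a diet or the pollutants in a mixture. Generalized propensity scores (Imai and van Dyk, 2004; Williams and Crespi, 2020) and balancing weights (Hainmueller, 2012; Fong et al., 2018) are the usual tools for removing confounding. Chen and Zhou (2022) extended entropy balancing to multivariate treatments, on the grounds that estimating the effects separately may lose information. They did not quantify this loss, and they left high-dimensional treatments open. We resolve both questions, at the level of convergence exponents, for the partially linear outcome model of their Section 6.1.

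The main difficulty is that, without a model for treatment assignment, bias can be controlled only through the smoothness of the outcome. Classical estimators (Robinson, 1988; Donald and Newey, 1994) require smooth nuisance functions. In rough problems it is better to compare units with unusually close covariates (Yatchew, 1997; Robins et al., 2008). For a single binary treatment, minimax rates were obtained by Gao and Han (2020), Kennedy et al. (2024), Liu and Neykov (2026) and Hou and Li (2026). Our exponent at $p=1$ is the limit of Hou and Li's formula for a constant effect and a propensity score with no smoothness. In the rough regime of these results, every parameter of the effect is paid for at the high variance of close pairs. Kramer et al. (2026) study a different problem, with many treatment levels. We know of no earlier minimax result for growing $p$ in the present model.

This study makes three contributions. First, it determines the minimax exponent for every smoothness and every $p\le n$, under Assumptions 2–4 below. Second, it constructs an optimal estimator. For sub-Gaussian treatments and $\alpha<q/2$, it estimates polynomially many effects with the same *total* error as a single effect, up to $n^{o(1)}$. Neither sparsity nor a factor model is assumed. Third, it proves that this gain is unavailable to separate analyses, and that it cannot be certified by bounding the worst-case imbalance in the observed sample.

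Several ideas are borrowed. Close-pair differences corrected by a coarser polynomial fit appear in Aronow and Lopatto (2026) and Hou and Li (2026). Our lower bound also takes two devices from Aronow and Lopatto: truncated cardinal polynomials written as sums of products, and reweighting the prior to cancel a normalizing constant. Low-rank confounding is an *assumption* in work on hidden confounders (Wang and Blei, 2019; Ćevid et al., 2020). Here it is derived, in the spirit of the bounds on mean imbalance of D'Amour et al. (2021).

Section 2 gives a motivating example and Section 3 defines the estimator. Section 4 states the minimax rate, and Section 5 treats separate analysis and worst-case balancing. Section 6 concludes. All proofs are in the Appendix.

## 2 MOTIVATING EXAMPLE

This section is heuristic and ignores factors $n^{o(1)}$. Take five covariates, as in the simulations of Chen and Zhou (2022), and a Lipschitz function $r$. About $N=n^2\ell^5$ pairs of units have covariates within distance $\ell$. Regressing outcome differences on treatment differences gives squared bias $\ell^2$ and variance $p/N$. The best $\ell$ gives error $(p/n^2)^{1/7}$, which grows with $p$.

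The bias, however, is a single vector in $\mathbb R^p$. If its direction were known, we would use the scarce close pairs in that direction and the whole sample in all others. The possible directions can be learned without outcomes, because confounding makes the treatments of neighbouring units correlated. They are the leading eigenvectors of the average of $T_iT_j'$ over close pairs. An analyst who sees one treatment sees only one diagonal entry of this matrix.

Our theorems confirm this picture. The optimal total error stays at $n^{-2/7}$ for all $p\le n^{3/7}$. At $p=n^{3/7}$, no separate analysis does better than $n^{-11/49}$.

## 3 SPECTRAL MATCHING FOR MULTIVARIATE TREATMENTS

### 3.1 Notation and assumptions

We observe $n$ independent copies of $(Y,T,X)$, with $T\in\mathbb R^p$ and $X\in[0,1]^q$. The potential outcomes are $Y(t)$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, operator, Frobenius and Lebesgue $L_2$ norms, and $P_V$ for the orthogonal projection onto $V$. The Hölder norm $\|\cdot\|_{C^\alpha}$ controls the derivatives of order less than $\alpha$, together with the $(\alpha-\lceil\alpha\rceil+1)$-Hölder constants of the highest ones.

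The quantities $q$, $\alpha>0$ and $b\ge4$ are fixed. The integers $1\le K\le p\le n$ may vary with $n$.

**Assumption 1 (Ignorability):** $Y=Y(T)$ and $\mathbb E(Y\mid T=t,X)=\mathbb E(Y(t)\mid X)$.

**Assumption 2 (Outcome model):** $Y=\beta'T+r(X)+\varepsilon$, where $|\beta|\le b$, $\|r\|_{C^\alpha}\le b$, $\mathbb E(\varepsilon\mid T,X)=0$ and $\mathbb E(\varepsilon^2\mid T,X)\le b$.

**Assumption 3 (Overlap):** $X$ has a density $f$ with $1/b\le f\le b$. Moreover, $\operatorname{Cov}(T\mid X)\succeq I/b$ and $\mathbb E(TT')\preceq bI$.

**Assumption 4 (Tails):** $T=U+U^*$, where $|U^*|^2\le K$ and $\mathbb E\exp\{(v'U)^2/b\}\le2$ for every unit vector $v$.

Assumption 1 serves only to identify the causal effect function as $\beta't+\mathbb E\,r(X)$. Let $\mathcal P(p,K)$ be the class of laws satisfying Assumptions 2–4. Neither $f$ nor the conditional law of $T$ has to be continuous in $x$.

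Up to the value of the constant, $K=1$ says that $T$ is sub-Gaussian. If only $T-\mathbb E(T\mid X)$ is sub-Gaussian, then $K$ can be any bound on $|\mathbb E(T\mid X)|^2$, and it measures the total strength of confounding. Treatments in $[-1,1]^p$ always satisfy Assumption 4 with $K=p$. Define
$$\delta=\delta_n(p,K)=\sqrt{\frac pn}+\rho_n(K)+\Big(\frac p{n^2}\Big)^{\alpha/q},\qquad \rho_n(K)=\Big(\frac{K^{\bar\alpha}}{n^{\alpha+\bar\alpha}}\Big)^{1/(q+2\bar\alpha)}.\tag{1}$$

### 3.2 The confounded directions

Scales $\ell$ are powers of $1/2$, and a *cell* is a dyadic cube of side $\ell$. Let $\mathcal S_\ell$ be the space of functions that are polynomials of degree less than $\alpha$ on each cell. Let $\Pi_\ell$ be the Lebesgue projection onto $\mathcal S_\ell$, with kernel $k_\ell$. Put
$$\mu(x)=f(x)\,\mathbb E(T\mid X=x),\qquad M_\ell=\int(\Pi_\ell\mu)(\Pi_\ell\mu)'\,dx .$$

**Proposition 1.** Under Assumptions 3 and 4, there is $C=C(\alpha,q,b)$ such that:

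(i) $\operatorname{tr}M_\ell\le\sup_x|\Pi_\ell\mu(x)|^2\le C\{K+\log(1/\ell)\}$.

(ii) $|v'\mathbb E\{Tg(X)\}|^2\le (v'M_\ell v)\,\|g\|_2^2$ for all $g\in\mathcal S_\ell$ and $v\in\mathbb R^p$.

The proof is in Appendix A.1. By (ii), $M_\ell$ bounds the bias arising at scale $\ell$ in each direction. By (i), it has few large eigenvalues, however large $p$ is.

### 3.3 Causal effect estimation

Split off three folds whose sizes are independent Poisson variables with mean $\bar n=n/4$. Let $H$ be the scale with $\log^2n\le nH^q<2^q\log^2n$, and let $N_\ell=\bar n^2\ell^q$. Set $\hat\beta=0$ if $p>n/\log^4n$, if the fold sizes add up to more than $n$, or if a required inverse does not exist.

**Step 1 (Pilot).** On fold 1, compute the least squares fit $(\hat\beta^{(1)},\hat r)\in\mathbb R^p\times\mathcal S_H$. If $\alpha\ge q/2$ or $\delta\ge H^\alpha$, return $\hat\beta=\hat\beta^{(1)}$. Otherwise put $\tilde Y=Y-\hat r(X)$ and continue.

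The other two steps use a common construction. Its inputs are a fold, an affine space $\beta^0+V$, and an increasing sequence $a_\ell$. Let $h$ be the largest scale with $a_h\le\delta$. For $h\le\ell\le H$, write $i\sim j$ for ordered pairs of distinct units in the same cell. Define two operators on $V$,
$$\hat\Sigma_\ell=\frac1{2N_\ell}\sum_{i\sim j}P_V(T_i-T_j)(T_i-T_j)'P_V,\qquad \hat M_\ell=\frac1{\bar n^2}\sum_{i\sim j}k_\ell(X_i,X_j)\,P_VT_iT_j'P_V,$$
and the matching estimator
$$\hat\beta_\ell=\operatorname*{argmin}_{\gamma\in\beta^0+V}\sum_{i\sim j}\{\tilde Y_i-\tilde Y_j-\gamma'(T_i-T_j)\}^2 .$$
Let $F_\ell$ be the span, over $h\le\ell'\le\ell$, of the eigenvectors of $\hat M_{\ell'}$ with the $\lceil Ka_{\ell'}^2/\delta^2\rceil$ largest eigenvalues. If there are fewer eigenvectors than this, take them all.

**Step 2 (Screening).** Use fold 2, $V=\mathbb R^p$ and $a_\ell=\ell^\alpha$. Keep only $\hat\beta^{(2)}=\hat\beta_H$ and $V^{(2)}=\hat\Sigma_H^{-1}F_H$.

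**Step 3 (Matching by direction).** Use fold 3, the space $\hat\beta^{(2)}+V^{(2)}$, and $a_\ell=H^\alpha(\ell/H)^{\bar\alpha}$. Define nested subspaces
$$G_h=\{0\},\qquad G_\ell=\sum_{h<\ell'\le\ell}\hat\Sigma_{\ell'}^{-1}F_{\ell'}\quad(h<\ell\le H),\qquad G_{2H}=V^{(2)},$$
and return
$$\hat\beta=\hat\beta^{(2)}+\sum_{h\le\ell\le H}(P_{G_{2\ell}}-P_{G_\ell})(\hat\beta_\ell-\hat\beta^{(2)}).\tag{2}$$

Each direction is thus estimated at the coarsest scale at which it is safe. The estimator is linear in the outcomes. As in entropy balancing, its weights are computed from treatments and covariates alone, although here they are signed.

## 4 LARGE SAMPLE PROPERTIES

In all theorems, "large $n$" means beyond a threshold that does not depend on $p$ or $K$.

**Theorem 1.** There is $C=C(\alpha,q,b)$ such that, for large $n$ and all $1\le K\le p\le n$,
$$\sup_{\mathcal P(p,K)}\mathbb P\big\{|\hat\beta-\beta|>\delta_n(p,K)\log^Cn\big\}\le\frac1{\log n}.$$

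**Theorem 2.** For every $\epsilon>0$, large $n$ and all $1\le K\le p\le n$,
$$\inf_{\tilde\beta}\ \sup_{\mathcal P(p,K)}\mathbb P\big\{|\tilde\beta-\beta|\ge n^{-\epsilon}\delta_n(p,K)\big\}\ge\frac14 ,$$
where the infimum is over all estimators. This holds even if $\varepsilon$ is standard normal and $T$ is Gaussian given $X$.

The proofs are in Appendices A.2 and A.3. The three terms of (1) have different sources. The first is the error of a randomized trial. The second is the cost of $K$ confounded directions, even when they are known. The third arises because the directions cannot be learned from fewer than $p$ close pairs.

Each term can dominate. Take $K=1$, $\alpha\le1$, $s=\alpha/q<1/2$ and $p=n^u$. The minimax exponent is then
$$\min\Big\{\frac{1-u}2,\ \frac{2s}{1+2s},\ (2-u)s\Big\}.$$
The third entry is strictly smallest for some $u$ exactly when $s<1/6$. The exponent of a randomized trial is attained exactly when
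$$u\ge\max\Big\{\frac{1-2s}{1+2s},\ \frac{1-4s}{1-2s}\Big\}.$$

## 5 SEPARATE ANALYSIS AND WORST-CASE BALANCING

A separate analysis can fail simply because it omits the other treatments. To rule out this explanation, we remove their true effects for it. Call $\tilde\beta$ *separate* if each $\tilde\beta_j$ is a function of
$$\Big(Y_i-\sum_{k\ne j}\beta_kT_{ik},\ T_{ij},\ X_i\Big)_{i\le n}.$$
Each coordinate then faces a correctly specified model with one treatment, and any method may be used on it.

A second approach chooses weights to minimize variance plus the largest possible imbalance of $r$ in the observed sample (Kallus, 2020; Armstrong and Kolesár, 2021). Its guarantee is conditional on $\mathcal D=(T_i,X_i)_{i\le n}$ and uniform in $(\beta,r)$.

**Theorem 3.** For every $\epsilon>0$, large $n$ and all $p\le n$, the following hold.

(i) Every separate $\tilde\beta$ satisfies
$$\sup_{\mathcal P(p,1)}\mathbb P\{|\tilde\beta-\beta|\ge n^{-\epsilon}\delta_n(p,p)\}\ge1/4.$$
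This holds even if the treatments are independent Gaussians given $X$.

(ii) Let $X$ be uniform, $T\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$, all independent. Every estimator satisfies
$$\mathbb E\sup_{\beta,r}\mathbb P\{|\tilde\beta-\beta|\ge n^{-\epsilon}\delta_n(p,p)\mid\mathcal D\}\ge1/4,$$
where $(\beta,r)$ ranges over the pairs allowed by Assumption 2.

The proof is in Appendix A.4. If $p=n^u$ with $0<u<1-2\alpha/q$, then $\rho_n(p)$ exceeds every term of $\delta_n(p,1)$ by a power of $n$. In this range, joint estimation is polynomially better than every separate analysis. Part (ii) limits what conditional guarantees can certify. It is not a lower bound on the unconditional error of any particular weighting method.

## 6 CONCLUSION AND DISCUSSION

In the partially linear model with rough confounding and sub-Gaussian treatments, analyzing polynomially many treatments jointly can change the rate of convergence. The treatments together reveal which of their combinations are confounded, and only those combinations need close matching. Formula (1) gives the exact exponent of what can be gained.

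The results are asymptotic, and the bounds match only up to $n^{o(1)}$. The estimator uses $\alpha$ and $K$, and the outcome model excludes effect modification. Open questions include: (1) confidence sets of optimal size; (2) effects that vary with the covariates; (3) a growing number of covariates.

## APPENDIX

Throughout, $n$ is large. Constants $C$ depend only on $\alpha,q,b$, and also on $\epsilon$ in A.3 and A.4. We write $x\lessapprox y$ for $x\le y\log^Cn$.

### A.1 Proof of Proposition 1

A cell $A$ of side $\ell$ has probability at least $\ell^q/b$. For a unit vector $v$, Jensen's inequality gives
$$\mathbb E\{(v'U)^2\mid X\in A\}\le b\log\mathbb E\{e^{(v'U)^2/b}\mid X\in A\}\le b\log(2b\ell^{-q}).\tag{3}$$
The kernel $k_\ell(x,\cdot)$ vanishes outside the cell $A$ of $x$ and is bounded by $C\ell^{-q}$. Hence
$$|v'\Pi_\ell\mu(x)|=|\mathbb E\{k_\ell(x,X)v'T\}|\le C\,\mathbb E(|v'T|\mid X\in A)\le C\sqrt{K+\log(1/\ell)}.$$
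Maximizing over $v$ and integrating over $x$ proves (i). For $g\in\mathcal S_\ell$ we have $v'\mathbb E\{Tg(X)\}=\int(v'\Pi_\ell\mu)g$, so (ii) is the Cauchy–Schwarz inequality. ∎

### A.2 Proof of Theorem 1

If $p>n/\log^4n$, then $|\beta|\lessapprox\delta$ and there is nothing to prove. Otherwise, apart from an exponentially small probability, we may treat the folds as independent Poisson processes. Different cells then contain independent data.

"With high probability" will mean with failure probability at most $\log^{-3}n$. We use $O(\log n)$ such events. By Markov's inequality, a nonnegative variable is $\lessapprox$ its mean with high probability.

We use the matrix Bernstein inequality (Tropp, 2012). For independent symmetric $d\times d$ matrices with $\|S_k\|\le R$ and $\|\sum\mathbb ES_k^2\|\le\sigma^2$,
$$\mathbb P\Big\{\Big\|\sum(S_k-\mathbb ES_k)\Big\|\ge t\Big\}\le2d\exp\{-t^2/(2\sigma^2+4Rt/3)\}.$$

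For a fixed subspace $V$, put $J=\dim V+K$. Apply (3) and Assumption 4 to an orthonormal basis of $V$. For cells $A$ of side at least $n^{-C}$, this gives
$$\mathbb E(|P_VT|^2\mid X\in A)\lessapprox J,\qquad \mathbb P(|P_VT|^2>2J\log^2n)\le2ne^{-(\log n)^2/b}.\tag{4}$$
When applying Bernstein's inequality, we set a summand to zero if one of its units has $|P_VT|^2>2J\log^2n$. For sums over cells, we also do so if the cell has more than $\log^3n$ units. These events have probability smaller than every power of $1/n$. The summands have polynomially bounded second moments, so the truncation changes the mean negligibly.

#### A.2.1 The pilot

Assumption 3 gives $\mathbb E\{\gamma'T+g(X)\}^2\ge|\gamma|^2/b$ and $\mathbb E(\gamma'T)^2\le b|\gamma|^2$. By the triangle inequality,
$$\mathbb E\{\gamma'T+g(X)\}^2\asymp|\gamma|^2+\|g\|_2^2.$$
After truncation, the vector formed by $T$ and an orthonormal basis of $\mathcal S_H$ has squared length at most $Cn/\log^2n$. By Bernstein's inequality, the same equivalence holds for empirical means on $\mathbb R^p\times\mathcal S_H$, with high probability.

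Let $r_H\in\mathcal S_H$ be the cellwise Taylor polynomial of $r$, so that $|r-r_H|\le CH^\alpha$. Given the treatments and covariates, $\hat\beta^{(1)}$ has bias at most $CH^\alpha$ and covariance at most $CI/n$. Thus
$$|\hat\beta^{(1)}-\beta|\lessapprox H^\alpha+\sqrt{p/n}.$$
This proves the theorem if the procedure stops at Step 1. From now on $\alpha<q/2$ and $\delta<H^\alpha$. Since $\rho_n(K)\ge n^{-2\alpha/q}$, we also have
$$H^{2\alpha}\lessapprox\delta.\tag{5}$$

Write $\hat r=\bar r+\zeta$. Here $\bar r$ and $\zeta$ are the least squares fits in $\mathcal S_H$ to $r(X_i)+(\beta-\hat\beta^{(1)})'T_i$ and to $\varepsilon_i$, respectively. Least squares contracts the empirical norm, so $\|\bar r-r_H\|_2\lessapprox H^\alpha$. Given the treatments and covariates, the restrictions $\zeta_A$ of $\zeta$ to cells of side $H$ are independent and centred, and $\mathbb E\|\zeta\|_2^2\le C$.

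Put $u=r-\bar r$. Let $\operatorname{osc}_\ell g(x)$ be the oscillation of $g$ on the cell of side $\ell$ containing $x$. For $g\in\mathcal S_H$, equivalence of norms on polynomials gives $\|\operatorname{osc}_\ell g\|_2\le C(\ell/H)\|g\|_2$. Taylor's theorem gives $\operatorname{osc}_\ell(r-r_H)\le CH^\alpha(\ell/H)^{\bar\alpha}$. Therefore, with high probability,
$$\|\operatorname{osc}_\ell u\|_2\lessapprox H^\alpha(\ell/H)^{\bar\alpha},\qquad\|\operatorname{osc}_\ell(r-\hat r)\|_2\lessapprox(\ell/H)^{\bar\alpha}.\tag{6}$$

For $x$ in a cell $A$ of side $\ell$, define
$$D_\ell g(x)=\ell^{-q}\int_A\{g(x)-g(y)\}f(y)\,dy .$$
This operator maps $\mathcal S_H$ into $\mathcal S_\ell$ and is bounded on $L_2$. By Proposition 1(i), $|\int\mu D_\ell\zeta_A|^2\lessapprox KH^q\|\zeta_A\|_2^2$. Summing the independent centred terms gives, with high probability at each scale used,
$$\Big|\int\mu\,D_\ell\zeta\Big|\lessapprox\sqrt{K/n}\le\delta.\tag{7}$$

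#### A.2.2 The error at one scale

Consider Step 2 or Step 3, conditionally on the earlier folds, and assume (6) and (7). Let $J=\dim V+K\le2p$, and let $\beta^*$ be the point of $\beta^0+V$ nearest to $\beta$.

**Lemma 1.** Take $\ell=H$ in Step 2, or any $h\le\ell\le H$ in Step 3. Suppose that $J\lessapprox N_h$ and $J/N_\ell\lessapprox H^{2\alpha}$. On a high-probability event determined by the fold's treatments and covariates,
$$\hat\beta_\ell-\beta^*=B_\ell+e_\ell+Z_\ell,$$
where:

(i) $B_\ell\in\hat\Sigma_\ell^{-1}F_\ell$, and $B_\ell=0$ if $\ell=h$.

(ii) $|e_\ell|\lessapprox\delta+|\beta-\beta^*|+(\ell/H)^{\bar\alpha}\sqrt{J/N_\ell}$.

(iii) Given the treatments and covariates, $Z_\ell$ is centred and its covariance has norm $\lessapprox1/N_\ell$.

*Proof.* **Concentration.** Fix a scale $\ell'\in[h,H]$. Each of $\hat M_{\ell'}$ and $\hat\Sigma_{\ell'}$ is a sum of independent cell contributions $S_A$ satisfying
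$$-W_A\preceq S_A\preceq W_A,\qquad W_A=\frac C{N_{\ell'}}\sum_{i\sim j\text{ in }A}P_VT_iT_i'P_V .$$
Writing $S_A=W_A^{1/2}OW_A^{1/2}$ with $\|O\|\le1$ shows that $S_A^2\preceq\|W_A\|W_A$. After truncation, $\|W_A\|\lessapprox J/N_{\ell'}$.

The expected sum over ordered pairs of a Poisson sample is $\bar n^2$ times the expectation for two independent units. Consequently $\sum_A\mathbb EW_A\preceq CI$, $\mathbb E\hat M_{\ell'}=P_VM_{\ell'}P_V$, and $\mathbb E\hat\Sigma_{\ell'}\succeq I/b$ on $V$. Bernstein's inequality gives
$$\|\hat M_{\ell'}-\mathbb E\hat M_{\ell'}\|+\|\hat\Sigma_{\ell'}-\mathbb E\hat\Sigma_{\ell'}\|\lessapprox\sqrt{J/N_{\ell'}}.\tag{8}$$
At $\ell'=\ell$ this bound is polynomially small, so $\|\hat\Sigma_\ell^{-1}\|\le C$.

**Location of the bias.** We claim that $a_{\ell'}^2\sqrt{J/N_{\ell'}}\lessapprox\delta^2$ on $[h,H]$. The left side is a power function of $\ell'$, so it suffices to check the endpoints. At $h$ the claim follows from $J\lessapprox N_h$. At $H$ it follows from $J\le2p$ and (5).

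Let $v\in V$ be a unit vector orthogonal to $F_\ell$, and let $h\le\ell'\le\ell$. The $(j+1)$th eigenvalue of $P_VM_{\ell'}P_V$ is at most $\operatorname{tr}M_{\ell'}/j$. Weyl's inequality, (8) and Proposition 1(i) therefore give
$$v'M_{\ell'}v\lessapprox\frac K{\lceil Ka_{\ell'}^2/\delta^2\rceil}+\sqrt{J/N_{\ell'}}\lessapprox\frac{\delta^2}{a_{\ell'}^2}.\tag{9}$$

Put $g=D_\ell u$. By (6), $\|g\|_2\lessapprox a_\ell$. On each cell of side $\ell$, $g$ is a bounded constant times $r$ plus a polynomial of degree less than $\alpha$. Hence $\|g-\Pi_{\ell'}g\|_2\le C\ell'^\alpha\le Ca_{\ell'}$ for $\ell'\le\ell$. Decompose
$$g=\Pi_\ell g+\sum_{h\le\ell'<\ell}(\Pi_{\ell'}-\Pi_{2\ell'})g+(g-\Pi_hg).$$
By Proposition 1(ii) and (9), every term but the last contributes $\lessapprox\delta$ to $|v'\int\mu g|$. The last contributes at most $Ca_h\le C\delta$, because $\|v'\mu\|_2\le C$. Thus
$$\operatorname{dist}\Big(P_V\int\mu\,D_\ell u,\ F_\ell\Big)\lessapprox\delta.\tag{10}$$
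If $\ell=h$, the vector in (10) itself has length $\lessapprox\delta$.

**Decomposition.** For a vector $y$ indexed by the units, put
$$\Psi(y)=\frac1{2N_\ell}\sum_{i\sim j}P_V(T_i-T_j)(y_i-y_j).$$
The normal equations give
$$\hat\beta_\ell-\beta^*=\hat\Sigma_\ell^{-1}\big\{\Psi((\beta-\beta^*)'T)+\Psi((r-\hat r)(X))+\Psi(\varepsilon)\big\}.$$
By least squares contraction, the first term has squared length at most $CN_\ell^{-1}\sum_{i\sim j}\{(\beta-\beta^*)'(T_i-T_j)\}^2$. This bound has mean at most $C|\beta-\beta^*|^2$.

Next, $\Psi((r-\hat r)(X))$ has mean $P_V\int\mu D_\ell(u-\zeta)$. A cell count $n_A$ satisfies $\mathbb E\,n_A^2(n_A-1)^2\lessapprox(n\ell^q)^2$. By independence of cells, (4) and (6), the trace of the covariance is
$$\lessapprox\frac{J(n\ell^q)^2}{N_\ell^2}\,\ell^{-q}\,\|\operatorname{osc}_\ell(r-\hat r)\|_2^2\lessapprox\frac J{N_\ell}(\ell/H)^{2\bar\alpha}.$$
Together with (7) and (10), this writes the first two terms as $B_\ell+e_\ell$.

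Finally, let $Z_\ell=\hat\Sigma_\ell^{-1}\Psi(\varepsilon)$, and note that $\Psi(\varepsilon)=N_\ell^{-1}\sum_i\varepsilon_i\sum_{j:j\sim i}P_V(T_i-T_j)$. By the Cauchy–Schwarz inequality, the conditional covariance of $Z_\ell$ is at most $2b(\max_An_A)N_\ell^{-1}\hat\Sigma_\ell^{-1}$. This proves (iii). ∎

#### A.2.3 Completion

In Step 2, $h\asymp\delta^{1/\alpha}$, so the third term of (1) gives $p\le CN_h$. Also $J/N_H\le Cp/n\le CH^{2\alpha}$. Lemma 1 applies with $\beta^*=\beta$. Together with the definition of $F_H$, it gives
$$\operatorname{dist}(\hat\beta^{(2)}-\beta,V^{(2)})\lessapprox\delta,\qquad\dim V^{(2)}\le CKH^{2\alpha}/\delta^2.\tag{11}$$

In Step 3, $h\asymp H(\delta/H^\alpha)^{1/\bar\alpha}$, so $\delta\ge\rho_n(K)$ gives $K/\delta^2\lessapprox N_h$. By (11), $J\lessapprox H^{2\alpha}N_h$ and $|\beta-\beta^*|\lessapprox\delta$. Lemma 1 therefore applies at every scale. Since $2\bar\alpha<q$, the ratio $a_\ell^2/N_\ell$ decreases in $\ell$, and so
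$$\frac{Ka_\ell^2}{\delta^2N_\ell}\le\frac K{N_h}\lessapprox\delta^2 .$$
Both $J(\ell/H)^{2\bar\alpha}$ and $\dim G_{2\ell}$ are at most $CKa_\ell^2/\delta^2$. The first of these bounds gives $|e_\ell|\lessapprox\delta$. The subspaces $G_\ell$ do not depend on the outcomes, so the second gives $|(P_{G_{2\ell}}-P_{G_\ell})Z_\ell|\lessapprox\delta$ with high probability.

Since $B_\ell\in G_\ell$, the projection $P_{G_{2\ell}}-P_{G_\ell}$ annihilates it. These projections sum to $P_{V^{(2)}}$, so (2) becomes
$$\hat\beta-\beta^*=\sum_\ell(P_{G_{2\ell}}-P_{G_\ell})(e_\ell+Z_\ell).$$
There are $O(\log n)$ terms. Hence $|\hat\beta-\beta|\lessapprox\delta$. ∎

### A.3 Proof of Theorem 2

Fix $\epsilon\in(0,1/2)$. It suffices to prove Theorems 2 and 3 with the factor $n^{-(4+\alpha/q)\epsilon}$ in place of $n^{-\epsilon}$. We first build a function $r$ that hides $\beta$ but depends on the observed covariates. We then show that a prior chosen before sampling can imitate it.

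From now on, $H$ is a scale with $n^{-3}\le H^q\le n^{-1-\epsilon}$, and $A(x)$ is the cell of side $H$ containing $x$. The other parameters are $\eta\in[1/n,1]$ and $\lambda_1,\lambda_2\in[0,1]$. Put $L=\lceil5/\epsilon\rceil$ and $m=\lceil n^\epsilon\rceil$.

#### A.3.1 Interpolation

A *patch* $Q$ is a cube of side $3H$ that is aligned with the grid and meets $[0,1]^q$. Take a partition of unity $\{\chi_Q\}$ consisting of translates of one rescaled smooth nonnegative bump, with $\chi_Q$ supported in $Q$. Take a smooth $\psi\ge0$, supported in $\{1/2\le|v|\le2\}$, with $\sum_{k\ge0}\psi(2^kv)=1$ for $0<|v|\le1$.

Put $v_{il}=(X_i-X_l)/(3\sqrt qH)$. For $X_i\in Q$, define
$$\mathcal L_{Q,i}(x)=\sum_{(k_l):\ 2^{\sum k_l}\le1/\eta}\ \prod_l\psi(2^{k_l}v_{il})\frac{(x-X_l)'(X_i-X_l)}{|X_i-X_l|^2},$$
where $l$ runs over the other sample points in $Q$ and the $k_l$ are nonnegative integers. This polynomial vanishes at those other points. Its value at $X_i$ lies in $[0,1]$, and it equals $1$ if $\prod_l(|v_{il}|/2)\ge\eta$. For $y\in\mathbb R^n$, put
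$$\mathcal Iy(x)=\sum_Q\chi_Q(x)\sum_{i:X_i\in Q}y_i\,\mathcal L_{Q,i}(x).\tag{12}$$
Then $\mathcal Iy(X_i)=s_iy_i$, where $s_i\in[0,1]$ depends only on the covariates.

Let $c(x)\in\{\pm m^{-1/2}\}^m$ encode the first $m$ binary digits of the first coordinate of $x$, and write $c_i=c(X_i)$. Define
$$\Gamma_{il}=c_i'c_l\,1\{A(X_i)=A(X_l)\},\qquad d_i=\lambda_2c_i+\lambda_1\sum_l\sum_{k=0}^{L-1}\{(I-\Gamma)^k\}_{il}\,c_l .$$

Join two sample points if they share a patch, and call the connected components *clusters*. Call the covariate sample *good* if:

- **(G1)** every cluster has at most $L$ points;
- **(G2)** $|c_i'c_l|\le m^{-1/4}$ for all $i\ne l$;
- **(G3)** $\|\Gamma-I\|_F^2\lessapprox n^2H^q$ and $\#\{i:s_i<1\}\lessapprox n^2(H\eta)^q$.

An independent sample from any density bounded by $2$ is good with probability $1-o(1)$. Counting spanning trees shows that (G1) fails with probability at most $Cn(nH^q)^L=o(1)$. Hoeffding's inequality gives (G2). The first part of (G3) follows by counting pairs in a common cell and applying Markov's inequality.

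For the second part, suppose that (G1) holds and $s_i<1$. Then there are $k$ other points, with $1\le k<L$, such that all $|v_{il}|\le1$ and $\prod_l|v_{il}|<2^L\eta$. A product of $k$ independent uniform variables is below $t\le1$ with probability at most $t\{1+\log(1/t)\}^{k-1}$. Apply this to the variables $|v_{il}|^q$. The expected number of such configurations is $\lessapprox n(nH^q)^k\eta^q$, which is enough.

On a good sample, $\|(I-\Gamma)^L\|\le(Lm^{-1/4})^L\le1/n$. So $d_i'c_l=(\lambda_1I+\lambda_2\Gamma)_{il}+O(1/n)$ for points in a common cell. Define
$$\Delta_{il}=(\lambda_1I+\lambda_2\Gamma)_{il}-s_i\,d_i'c_l\,1\{A(X_i)=A(X_l)\}.$$
This matrix is block diagonal with blocks of size at most $L$. Therefore
$$\|\Delta\|\le C,\qquad\|\Delta\|_F^2\lessapprox n^2(H\eta)^q+1/n.\tag{13}$$

#### A.3.2 A prior that imitates interpolation

**Lemma 2.** Let $z=(z_A)$ assign a vector in $\mathbb R^m$ to each cell, with all entries at most $n^{-\epsilon}H^\alpha\eta$ in absolute value. There is a prior on $(f,r)$ with the following properties, uniformly in $z$.

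(i) The law of $f$ does not depend on $z$. With probability $1-o(1)$, $1/2\le f\le2$ and $\|r\|_{C^\alpha}\le1$.

(ii) Draw $X_1,\dots,X_n$ from $f$, and let the $\varepsilon_i$ be independent standard normal variables. Given a good sample, the law of $(r(X_i)+\varepsilon_i)_i$ is within total variation distance $C/n$ of the law of
$$(s_i\,z_{A(X_i)}'d_i+R_i+\varepsilon_i)_i .$$
Here $R$ is independent of $\varepsilon$, and its law given the sample does not depend on $z$.

*Proof.* **Product representation.** Let $\bar r=\mathcal Iy$ with $y_i=z_{A(X_i)}'d_i$, and let $\bar r_Q$ be the term of patch $Q$ in (12). A patch is a union of cells. So $\bar r_Q$ is a symmetric function of the sample points $x_1,\dots,x_j$ in $Q$, and of no others. We claim that, for each $1\le j\le L$,
$$\bar r_Q(x)=\int z_\iota\,\varphi(x)\prod_{l\le j}u_l(x_l)\,d\nu_{Q,j}(\iota,\varphi,u_1,\dots,u_j).\tag{14}$$
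Here $\iota$ indexes an entry of $z$, and $|u_l|\le1$. The function $\varphi$ is $\chi_Q$ times a monomial of degree less than $L$ in the rescaled coordinates of $Q$. The signed measure $\nu_{Q,j}$ does not depend on $z$ and has mass $\lessapprox\sqrt m/\eta$.

The masses of such representations add under sums and multiply under products, so we check the factors one at a time.

- The inner product $c_i'c_l$ is an average of products of signs, and has mass $1$.
- The indicator of a common cell has mass at most $3^q$.
- The factor $z_{A(x_i)}'c_l$, which occurs once in each term, has mass at most $3^q\sqrt m$.
- Each coordinate of $\psi(2^kv_{il})v_{il}/|v_{il}|^2$ is $2^k$ times a fixed smooth compactly supported function of $2^kv_{il}$. Fourier inversion writes it as an integral of products of sines and cosines, with mass at most $C2^k$.

The restriction $2^{\sum k_l}\le1/\eta$, which leaves $\lessapprox1$ multi-indices, now proves (14).

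**Density multipliers.** Given $u_1,\dots,u_j$, set $e_\tau=\tau_0+\sum_{a=1}^j\tau_au_a$ on $Q$ and $e_\tau=1$ elsewhere. Suppose that $Q$ contains $j'\le L$ sample points. Then $\prod_{i\le n}e_\tau(X_i)$ is a homogeneous polynomial of degree $j'$ in $\tau$. The coefficient of the monomial $\tau_1\cdots\tau_j$ is zero if $j'\ne j$. If $j'=j$, it is the sum of $\prod_lu_{\pi(l)}(x_l)$ over all permutations $\pi$.

Let $w=\log^{-2}n$. Take $L+1$ equally spaced nodes in $[1-2w,1-w]$ for $\tau_0$, and in $[0,w/L]$ for each other $\tau_a$. Lagrange interpolation expresses the coefficient as a fixed linear combination of the values on this grid, with mass $\lessapprox1$. On the grid, $1-3w\le e_\tau\le1$.

Insert this into (14), divide by $j!$, and sum over $j$. Absorb signs into $\varphi$, and add mass at $\varphi=0$, $e=1$ if necessary. We obtain a number $S\lessapprox\sqrt m/\eta$ and probability measures $\pi_Q$ on triples $\omega=(\iota,\varphi,e)$, none depending on $z$, such that
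$$\bar r_Q(x)=S\int z_\iota\,\varphi(x)\prod_{i\le n}e(X_i)\,d\pi_Q(\omega)\tag{15}$$
whenever $Q$ contains at most $L$ sample points.

**The prior.** Let $\Omega$ be a Poisson process with intensity $\sum_Q\pi_Q$, and put $\Phi=\prod_{\omega\in\Omega}e_\omega$. Reweight the law of $\Omega$ proportionally to $(\int\Phi)^n$, and set $f=\Phi/\int\Phi$.

Let $L'=\lceil2q/\alpha\rceil$. Choose a polynomial $g$ with $\frac12\int_{-1}^1g(y)y^k\,dy=1\{k=1\}$ for $0\le k\le L'$. Put $a=H^\alpha/\log^2n$. Attach to each $\omega\in\Omega$ an independent amplitude $\xi_\omega\in[-1,1]$ with density
$$\tfrac12\{1+(Sz_\iota/a)\,g(y)\}.$$
This is a density because $S|z_\iota|/a\lessapprox n^{-\epsilon/2}$. Its mean is $Sz_\iota/a$, and its raw moments of orders $2,\dots,L'$ do not depend on $z$. Set $r=a\sum_\omega\xi_\omega\varphi_\omega$.

The reweighting cancels the normalizing constant in the likelihood of the covariates. Given the covariates, $\Omega$ is therefore a Poisson process with intensity
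$$\prod_ie(X_i)\sum_Q\pi_Q\ \le\ \sum_Q\pi_Q .$$
With probability $1-o(1)$, no patch carries more than $\log n$ points of $\Omega$. On that event, $1-C/\log n\le\Phi\le1$ and $\|r\|_{C^\alpha}\le CaH^{-\alpha}\log n\le1$. This proves (i).

**Comparison.** Given a good sample, the values of $r$ on different clusters are independent. The $k$th cumulant of a Poisson sum is the integral of the $k$th raw moment of its summand against the intensity. By (15), the first cumulant of $r$ is $\bar r$. Its cumulants of orders $2,\dots,L'$ do not depend on $z$.

Let $R$ have the conditional law of $(r(X_i))_i$ for $z=0$. On each cluster, $(r(X_i))$ and $(\bar r(X_i)+R_i)$ have the same moments up to order $L'$. Their absolute moments of order $L'+1$ are at most $Ca^{L'+1}$. Expand the shifted Gaussian density to order $L'$, with the remainder bounded in $L_1$. After adding the noise, the total variation distance on each cluster is at most $Ca^{L'+1}\le Cn^{-2}$. Summing over at most $n$ clusters proves (ii). ∎

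#### A.3.3 The three terms

We use the following form of Fano's inequality. Let $\beta=\theta\sigma/\sqrt k$, padded with zeros, where $\sigma$ is uniform on $\{\pm1\}^k$. Suppose that the laws of the data given $\sigma$ all have Kullback–Leibler divergence $o(k)$ from one reference law. Then every estimator satisfies
$$\mathbb P(|\tilde\beta-\beta|\ge\theta/2)\ge1/3.\tag{16}$$
Indeed, two values of $\beta$ in an open ball of radius $\theta/2$ differ in fewer than $k/4$ signs. Under the reference law, the probability of success is thus at most $\min(1/2,e^{-k/8})$. By data processing, raising it to $2/3$ requires an average divergence of at least a constant times $k$.

**The first term.** Take $r=0$, $X$ uniform, $T\sim N(0,I)$ independent of $X$, and standard normal noise. Let $k=p$ and $\theta=n^{-\epsilon}\sqrt{p/n}$. The divergence from the law with $\beta=0$ is $n\theta^2/2=o(p)$, so (16) applies.

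**A common construction.** Put
$$\kappa=n^{-\epsilon},\qquad\theta=n^{-3\epsilon}H^\alpha\eta,\qquad\lambda_2=\kappa^2,$$
and let $\lambda_1$ be $1$ or $1-\kappa^2$. Draw $\beta=\theta\sigma/\sqrt k$. Let $P$ be an orthogonal projection of rank at most $K$ with $P\beta=\beta$. Draw independent $p\times m$ matrices $\Xi_A$ with standard normal entries, one for each cell. Set
$$T=\kappa P\,\Xi_{A(X)}c(X)+U,\qquad U\sim N\big(0,I-(1-\lambda_1)P\big),\qquad z_A=-\kappa^{-1}\Xi_A'\beta,\tag{17}$$
with $U$ independent of $X$. With probability $1-o(1)$, the entries of $z$ are at most $\kappa^{-1}\theta\log n$, so Lemma 2 applies. Draw $(f,r)$ from its prior, using $z=0$ on the exceptional event.

The resulting law lies in $\mathcal P(p,K)$ with probability $1-o(1)$. To see this, recall that a $d_1\times d_2$ standard Gaussian matrix has norm above $\sqrt{d_1}+\sqrt{d_2}+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this with $t=\log n$ to each $P\Xi_A$ and to their concatenation. It gives $|T-U|^2\le K$, and it bounds the second-moment matrix of $T-U$ in norm by
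$$2\kappa^2H^q\Big\|\sum_AP\Xi_A\Xi_A'P\Big\|\le C\kappa^2m=o(1).$$

By Lemma 2(i), the covariates are independent of $(\sigma,\Xi)$ and are good with probability $1-o(1)$. Condition on a good sample. At a cost of $o(1)$ in total variation, make the replacement in Lemma 2(ii). Then reveal $R$ and subtract it. The outcomes become
$$Y_i^\circ=\beta'U_i+(\Xi_{A(X_i)}'\beta)'(\kappa c_i-\kappa^{-1}s_id_i)+\varepsilon_i .$$
Given $\sigma$, the treatments and these outcomes are jointly Gaussian and centred. The law of $Y^\circ$ does not depend on $\sigma$, and
$$\operatorname{Cov}(T_l,Y_i^\circ)=\Delta_{il}\,\beta .$$
The covariance matrices of the stacked treatments and of $Y^\circ$ are at least $I/2$ and $I$, respectively. By (13), their canonical correlations $\varrho_j$ are uniformly $o(1)$. The divergence of the joint law from the product of its marginals is therefore
$$-\tfrac12\sum_j\log(1-\varrho_j^2)\le\sum_j\varrho_j^2\le2\theta^2\|\Delta\|_F^2.\tag{18}$$

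**The second term.** Write $\rho=\rho_n(K)=n^{-\alpha/q}\eta_0^{\bar\alpha}$. By (1), $n\eta_0^q\rho^2=K$. If $\eta_0>1$, then $\rho\le\sqrt{p/n}$ and the first term suffices. Otherwise $n^{-1/q}\le\eta_0\le1$. Rounding $H$ down to a scale, choose
$$(H,\eta)=\begin{cases}(n^{-(1+\epsilon)/q}\eta_0,\ 1),&\alpha\le1,\\ (n^{-(1+\epsilon)/q},\ \eta_0),&\alpha>1.\end{cases}\tag{19}$$
In both cases $\theta\asymp n^{-(3+\alpha/q)\epsilon}\rho$, and
$$\theta^2n^2(H\eta)^q\le n^{-7\epsilon}K.\tag{20}$$
Take $k=K$ and $\lambda_1=1$, and let $P$ project onto the first $K$ coordinates. The law of the treatments does not depend on $\sigma$, so the product of the marginals is a common reference law. By (13), (18) and (20), the divergence from it is $o(K)$. Hence (16) applies.

**The third term.** Take $\eta=1$, and let $H$ be the largest scale with $H^q\le pn^{-2-\epsilon}$. Then $\theta\asymp n^{-(3+\alpha/q)\epsilon}(p/n^2)^{\alpha/q}$. Take $k=p$, $P=\sigma\sigma'/p$ and $\lambda_1=1-\kappa^2$.

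The stacked treatments have covariance $I+\kappa^2(\Gamma-I)\otimes P$. By (G3), their divergence from the standard normal law is at most $\kappa^4\|\Gamma-I\|_F^2=o(p)$. The bound (18) is also $o(p)$. So (16) applies, with the product of the standard normal law and the law of $Y^\circ$ as the reference.

In each case, the worst-case error probability over $\mathcal P(p,K)$ is at least $1/3-o(1)\ge1/4$. The largest of the three terms is at least $\delta/3$, which proves Theorem 2. ∎

### A.4 Proof of Theorem 3

The third term of (1) is at most $\rho_n(p)$. It therefore suffices to treat $\sqrt{p/n}$, and to treat $\rho_n(p)$ when $\eta_0\le1$. For the latter, use (19) and (20) with $K=p$, and take $\beta=\theta\sigma/\sqrt p$.

(i) Use (17) with $P=\sigma\sigma'/p$ and $\lambda_1=1$, but now with $\lambda_2=\kappa^2/p$. The treatments are independent Gaussians given $X$. Since $P$ has rank one, the law lies in $\mathcal P(p,1)$ with probability $1-o(1)$.

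After the same replacement as before, analyst $j$ sees the covariates, the vector $(T_{ij})_i$, and
$$Y_i^{(j)}=\beta_jT_{ij}+s_i\,z_{A(X_i)}'d_i+\varepsilon_i .$$
The vector $(T_{ij})_i$ has covariance $I+\lambda_2\Gamma$. Neither its law nor that of $Y^{(j)}$ depends on $\sigma$, and $\operatorname{Cov}(T_{lj},Y_i^{(j)})=\beta_j\Delta_{il}$. As in (18), the divergence from the product of these two laws is at most $2\theta^2\|\Delta\|_F^2/p=o(1)$.

By Pinsker's inequality, $\mathbb P(\tilde\beta_j\sigma_j\le0)\ge1/2-o(1)$, uniformly in $j$. Hence at least a quarter of the signs are wrong with probability at least $1/3-o(1)$. On that event, $|\tilde\beta-\beta|\ge\theta/2$.

For the term $\sqrt{p/n}$, apply the same argument to the first construction in A.3.3. There each analyst's divergence is $n\theta^2/(2p)=o(1)$.

(ii) The first construction in A.3.3 already gives $\sqrt{p/n}$. For $\rho_n(p)$, the function $r$ may now depend on $\mathcal D$. Take $r=-\mathcal Iy$ with $y_i=\beta'T_i$.

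With probability $1-o(1)$, the sample is good and $\max_i|\beta'T_i|\le\theta\log n$. In rescaled coordinates, the coefficients of each $\mathcal L_{Q,i}$ are then $\lessapprox1/\eta$. Hence $\|r\|_{C^\alpha}\lessapprox\theta H^{-\alpha}/\eta=n^{-3\epsilon}$, and $r$ is admissible.

The outcomes are $Y_i=(1-s_i)\beta'T_i+\varepsilon_i$. Given good covariates, the divergence of the data from the law with $Y_i=\varepsilon_i$ is at most $\frac12\theta^2\,\#\{i:s_i<1\}$. This is $o(p)$ by (G3) and (20). So (16) gives an average error probability of at least $1/3-o(1)$. Apart from the inadmissible event, which has probability $o(1)$, this average is at most the expected supremum in the statement. ∎
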